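# Width Times Depth Squared: The Approximation Exponent of Maximum-and-Concatenation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum-and-Concatenation Networks (MCN) combine maximum units with exponential units that read only the input. Xie et al. (2020) stated that their approximation error decays with an exponent of order width × depth. In this work, we determine the correct exponent for the Fourier modes on which that analysis is built. Whenever the width $w$ exceeds a fixed power of the depth $l$, *the optimal error is $w^{-\Theta(wl^2)}$*. Maximum units alone give an exponent of $O(l\log w)$, and exponential units alone give $O(wl\log w)$, so the optimal rate needs both. With a wider linear branch, the same upper bound holds for solutions of nonsingular linear differential equations with polynomial coefficients. Moreover, *every analytic function can be approximated super-exponentially fast in the number of nonlinear channels*. The main tool is a mass-production theorem: $M$ real numbers can be multiplied by a common $k$-bit number, to arbitrary accuracy, with $O(M)+k^{O(1)}$ maximum units instead of $Mk$.

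## 1 Introduction

Deep neural networks (DNNs) can approximate analytic functions with very few units. For a target $f$ and networks $f_\theta$ of width $w$ and depth $l$, this ability is measured by the *approximation exponent*

$$-\log\ \inf_\theta\|f_\theta-f\|_\infty. \tag{1}$$

Xie et al. (2020) introduced MCN, whose nonlinear channels add an exponential of the input to a maximum of hidden signals. Their approximation theory proceeds from the square function to polynomials and then to Fourier modes. Its bounds contain a term $2^{-wl}$, which they present as an advantage over deep ReLU networks. How large (1) can be for this architecture is not settled by existing results:

- The construction of Xie et al. uses no exponential units. Such a network has only $w^{O(l)}$ affine pieces, so its exponent on a smooth nonaffine target is $O(l\log w)$ (Telgarsky, 2016; Yarotsky, 2017). This ceiling applies to all later ReLU constructions as well, including that of Lai et al. (2026).
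- Shallow networks of smooth units converge exponentially fast (Mhaskar, 1996). This uses the $wl$ exponentials of an MCN but ignores its depth, and it gives at most $O(wl\log(wl))$ for a cosine.
- The two mechanisms do not combine in an obvious way. Depth can locate the input in one of $2^k$ cells, but the coefficients of the exponentials must then be adapted to that cell. Standard constructions spend about $k$ units per coefficient, which cancels the gain.

We show that the last cost can be shared, so that each coefficient needs only a constant number of units. As a result, an MCN attains the exponent of a spline with $w^{\Theta(l)}$ pieces of degree $\Theta(wl)$. Our contributions are as follows:

- We construct MCNs that approximate Fourier modes with exponent $\Omega(wl^2\log w)$ when $w\ge l^{C}$ (Theorem 1). We prove a matching lower bound for arbitrary real weights (Theorem 2). With only $m$ different exponentials, the exponent is $\Theta((m+1)\,l\log w)$.
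- With a wider linear branch, we extend the upper bound to solutions of linear differential equations, and obtain the exponent $\Omega(wl\sqrt{l\log w})$ for every analytic function (Theorem 3).
- We prove a mass-production theorem for multiplication by a common scalar (Theorem 4). It concerns maximum units alone and applies equally to ReLU networks.

## 2 Model and Setting

This section recalls the architecture and defines the errors that we study.

### 2.1 Maximum-and-Concatenation Networks

An MCN of depth $l$ starts from the input $\mathbf x_0$ and computes, for $k=0,\dots,l-1$,

$$\mathbf x_{k+1}=\Big[\mathcal L_{k+1}(\mathbf x_k);\ \exp\big(\tilde{\mathcal A}_{k+1}(\mathbf x_0)\big)+\max\big\{\mathcal W_{k+1}(\mathbf x_k),\,\sigma_{k+1}(\mathcal A_{k+1}(\mathbf x_{\hat k}))\big\}\Big]. \tag{2}$$

Here $\hat k\le k$, the four operators are affine, and the nonlinearities act entrywise. The output is an affine function of $\mathbf x_l$.

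We assume that each $\sigma_k$ is affine on $(-\infty,0)$ and on $(0,\infty)$. This includes the identity, ReLU and the step function used by Xie et al.

The entries before the semicolon in (2) are the *linear channels*, and the others are the *nonlinear channels*. The *width* is the largest number of channels of both kinds in one layer.

### 2.2 Setting

Unless stated otherwise, the input is $x\in[-1,1]$, errors are uniform, and the weights are arbitrary real numbers. Each exponential in (2) has the form $e^{\lambda x+b}$. We call the distinct nonzero values of $\lambda$ the *slopes* of the network.

Let $E(f;w,l,m)$ be the infimum of $\|f_\theta-f\|_\infty$ over MCNs of width at most $w$ and depth at most $l$ with at most $m$ slopes. The choice $m=wl$ imposes no restriction, and we then write $E(f;w,l)$.

Let $E^+(f;w,l)$ be the corresponding infimum when each layer may have $w$ nonlinear channels and $wl$ linear channels.

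## 3 Main Results

This section gives the upper bound, the lower bound, the extension to other targets, and the multiplication theorem behind the constructions. Complete proofs are in Appendix A. In the statements, $C,\kappa,\eta>0$ are suitable absolute constants with $\eta<1$.

### 3.1 Approximation Ability

**Theorem 1 (Upper Bound).** *Let $w,l\ge C$ and $0\le m\le wl$, and put $\bar l=\min\{l,w^\eta\}$. If $f(x)=\cos(\omega x+\varphi)$ with $1\le\omega\le w^{\kappa\bar l}$, then*

$$E(f;w,l,m)\le w^{-\kappa(m+1)\bar l}.$$

*Proof Sketch.* Put $v=e^{(x+2)/6}$. The maximum units find a rational number $c$ within $w^{-\Omega(\bar l)}$ of $v$, expressed as a product with one factor per digit. The target is the real part of a constant multiple of a complex power of $v$. Expanding around $v=c$ reduces the task to evaluating $\sum_j\gamma_jc^jv^{-j}$, and the exponential units supply the numbers $v^{-j}$.

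Write $j=a+rb$ with $a<r$. The small powers $c^a$ have few bits and are shared by many terms, so Theorem 4 applies them at constant cost per term. After summing over $a$, few terms remain, and the large powers $c^{rb}$ can be applied one factor at a time. ∎

### 3.2 Lower Bound

The next result places no restriction on the linear branch or on the connections $\hat k$.

**Theorem 2 (Lower Bound).** *Suppose that an MCN has depth $l$, at most $w\ge1$ nonlinear channels per layer, and at most $m$ slopes. For all $\omega\ge1$ and $\varphi\in\mathbb R$,*

$$\|f_\theta-\cos(\omega x+\varphi)\|_\infty\ \ge\ \big(5w(m+2)\big)^{-(l+1)(m+3)}.$$

Together, the two theorems determine the exponent.

**Corollary 2.1 (Optimal Exponent).** *Let $C\le l\le w^\eta$. For $f$ and $m$ as in Theorem 1,*

$$E(f;w,l,m)=w^{-\Theta((m+1)l)},\qquad\text{and in particular}\qquad E(f;w,l)=w^{-\Theta(wl^2)}.$$

*The second formula also holds on $[-1,1]^d$ for each nonconstant product of the basis functions $\cos(n_j\pi x_j)$ and $\sin((n_j-\frac12)\pi x_j)$, one per coordinate. In that case $w$ must be sufficiently large, and the constants depend on the target.*

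**Remark 1.** Xie et al. attribute the exponent $wl$ to the maximum operator. The case $m=0$ of Theorem 2 shows that this operator cannot produce it alone. Once the exponential units are used, Theorem 1 gives that exponent for all large $w$ and $l$, with an additional factor of order $\bar l\log w$.

### 3.3 Analytic Targets

The gain is not specific to trigonometric functions. For other targets, we use the linear branch to keep all the exponentials available at the same time.

**Theorem 3 (Analytic Targets).** *Let $f$ be real analytic on a neighborhood of $[-1,1]$, and let $C\le l\le w^\eta$. There are $C_f,\kappa_f>0$, depending only on $f$, such that:*

*(i) $E^+(f;w,l)\le C_f\exp\big(-\kappa_f\,wl\sqrt{l\log w}\big)$.*

*(ii) Suppose that $f$ solves a homogeneous linear differential equation with real polynomial coefficients, whose leading coefficient has no zero in $[-1,1]$. Then $E^+(f;w,l)\le C_f\,w^{-\kappa_fwl^2}$.*

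Part (ii) covers $\log(x+2)$, $\sqrt{x+2}$, $\arctan x$, the Gaussian and the error function. The class also contains the cosine, so Theorem 2 shows that the exponent is optimal for the class.

**Corollary 3.1 (Super-Exponential Convergence).** *Every $f$ as in Theorem 3 can be approximated with error $C_f\exp(-U^{1+\kappa})$ by an MCN with at most $U$ nonlinear channels in total. There is an analytic $f_*$ for which maximum units alone, and exponential units alone, have error at least $\exp(-O(U))$.*

### 3.4 Shared Multiplication

One maximum unit can multiply a bounded real signal by a bit. The direct way to multiply $M$ signals by a $k$-bit integer therefore uses $Mk$ units. The following theorem makes the two costs additive.

**Theorem 4 (Mass Production).** *For $M\ge1$ and $k\ge2$, there are $N\le C(M+k^7)$ and a map $\mathbf b:\{0,\dots,2^k-1\}\to\{0,1\}^N$ with the following property. For every $\tau>0$, there are $\mathbf U\in\mathbb R^{M\times N}$ and $\mathbf V\in\mathbb R^{N\times M}$ such that*

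$$\big\|\mathbf U\operatorname{diag}(\mathbf b(A))\mathbf V-A\,\mathbf I_M\big\|\le\tau\qquad\text{for all }A\in\{0,\dots,2^k-1\}.$$

*The entries of $\mathbf b(A)$ are affine functions of the outputs of one layer of at most $Ck^7$ threshold gates that read the bits of $A$. These gates depend only on $k$.*

**Remark 2.** Taking $A=1$ and $\tau<1$ shows that $N\ge M$ is necessary. The bound is thus optimal up to a constant when $M\ge k^7$.

### 3.5 Discussions

Two gaps remain. The bounds for Fourier modes do not match when the depth is much larger than $w^\eta$. For the worst analytic target, the power of $l$ in the exponent of $E^+$ lies between $3/2$ and $2$.

Our results concern representation. The constructions use very large weights and unoptimized constants, and we make no claim about numerical stability or training. Theorem 2 also needs the assumption on $\sigma_k$: a smooth nonaffine activation of hidden signals can emulate multiplication at constant cost, which gives a different model.

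## 4 Conclusion

We have determined the approximation exponent of sufficiently wide MCNs on Fourier modes. It has order width × depth² × log(width), which is the number of exponential units times the logarithm of the number of pieces that the maximum units can create. Attaining it relies on sharing the cost of precision among many multiplications.

## References

Bini, D., Capovani, M., Romani, F., and Lotti, G. $O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication. *Inform. Process. Lett.*, 8, 1979.

De Ryck, T., Lanthaler, S., and Mishra, S. On the approximation of functions by tanh neural networks. *Neural Networks*, 143, 2021.

E, W. and Wang, Q. Exponential convergence of the deep neural network approximation for analytic functions. *Sci. China Math.*, 61, 2018.

Elbrächter, D., Perekrestenko, D., Grohs, P., and Bölcskei, H. Deep neural network approximation theory. *IEEE Trans. Inform. Theory*, 67, 2021.

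Hesse, W., Allender, E., and Barrington, D. A. M. Uniform constant-depth threshold circuits for division and iterated multiplication. *J. Comput. System Sci.*, 65, 2002.

Huang, W. and Zhang, H. Neural approximation by function composition: Rigidity and doubly exponential convergence. arXiv:2609.25874, 2026.

Lai, Y., Sun, D., and Wang, Y. Approximation of analytic functions by ReLU neural networks with adjustable depth and width. arXiv:2607.10589, 2026.

Lu, J., Shen, Z., Yang, H., and Zhang, S. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 53, 2021.

Mhaskar, H. N. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8, 1996.

Muller, J.-M. *Elementary Functions: Algorithms and Implementation*. Birkhäuser, third edition, 2016.

Opschoor, J. A. A. and Schwab, C. Deep ReLU networks and high-order finite element methods II: Chebyšev emulation. arXiv:2310.07261, 2024.

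Paterson, M. S. and Stockmeyer, L. J. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.*, 2, 1973.

Pólya, G. and Szegő, G. *Problems and Theorems in Analysis II*. Springer, 1976.

Schönhage, A. and Strassen, V. Schnelle Multiplikation großer Zahlen. *Computing*, 7, 1971.

Telgarsky, M. Benefits of depth in neural networks. In *COLT*, 2016.

Toom, A. L. The complexity of a scheme of functional elements realizing the multiplication of integers. *Soviet Math. Dokl.*, 1963.

Trefethen, L. N. *Approximation Theory and Approximation Practice*. SIAM, 2013.

Uhlig, D. On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. *Math. Notes*, 15, 1974.

Xie, X., Kong, H., Wu, J., Zhang, W., Liu, G., and Lin, Z. Maximum-and-concatenation networks. In *ICML*, 2020.

Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

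Yarotsky, D. Elementary superexpressive activations. In *ICML*, 2021.

## A Appendix

We use three published facts.

- **(Z)** Let $\lambda_j$ be distinct reals, and let $p_j$ be real polynomials of degree less than $n_j$. Then $\sum_jp_j(x)e^{\lambda_jx}$ either vanishes identically or has at most $\sum_jn_j-1$ real zeros (Pólya & Szegő, 1976, Part V).
- **(M)** The bits of the product of $n$ integers of $n$ bits each can be computed by a threshold circuit of constant depth and size $n^{O(1)}$ (Hesse et al., 2002).
- **(B)** Let $\Omega'\Subset\Omega$ be open ellipses whose foci are the endpoints of a real interval. There are $K$ and $\rho>1$ such that, for every bounded holomorphic $h$ on $\Omega$, its Chebyshev truncation $p$ of degree less than $D$ satisfies $\sup_{\Omega'}|h-p|\le K\rho^{-D}\sup_\Omega|h|$. This follows by summing Bernstein's coefficient bound (Trefethen, 2013, Theorem 8.1).

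The proof of Theorem 4 in Section A.4 is independent of the other proofs. We write $y_+=\max\{y,0\}$.

### A.1 Proof of Theorem 1

We first work with layered *circuits* on a compact interval $J$ that contains $[-1,1]$ in its interior. Layer zero holds $x$. A *signal* is an affine combination of the outputs of one layer. The next layer may contain four kinds of gates:

- a *copy* of a signal $y$;
- an *exponential* $e^{\lambda x}$;
- a *threshold* $\mathbf 1[y\ge0]$;
- a *switch* $by$, where the control $b$ is a signal with values in $\{0,1\}$.

A complex signal is a pair of real signals.

**Claim 1.** *Suppose that a circuit of depth $L'$ approximates a continuous $f$ within $\epsilon$ on $J$. Suppose that each layer has at most $W''$ copies and at most $W'\ge1$ other gates. For every $\tau>0$, an MCN with the same slopes approximates $f$ within $\epsilon+\tau$ on $[-1,1]$. It has depth $L'+O(1)$, with $O(W')$ nonlinear and $O(W'+W'')$ linear channels per layer.*

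*Proof.* Set $\mathcal A=0$ in (2). Up to an additive constant, a nonlinear channel can then output either $y_+$ or $e^{\lambda x}$. Copies use linear channels.

By (Z) and induction over the layers, there is a finite set $X\subset J$ with the following property. On each component of $J\setminus X$, every signal is a linear combination of $1$, $x$ and the exponentials, and every threshold input is either identically zero or nowhere zero. In particular, all signals are bounded.

Replace the thresholds and switches, respectively, by

$$(Ky+1)_+-(Ky)_+\qquad\text{and}\qquad\big(y+K(2b-1)\big)_+-Kb.$$

Fix $\delta>0$. For sufficiently large $K$, the resulting MCN $g$ agrees with the circuit on the compact set of points at distance at least $\delta/2$ from $X$.

Choose $\delta$ smaller than one third of the distance between any two points of $X$, with $[-1-\delta,1+\delta]\subset J$. At most one of $x-\delta$, $x$ and $x+\delta$ has distance less than $\delta/2$ from $X$. For small $\delta$, at least two of $g(x-\delta)$, $g(x)$ and $g(x+\delta)$ are therefore within $\epsilon+\tau$ of $f(x)$, and so is their median. The median takes $O(1)$ layers, and shifting the input does not change the slopes. ∎

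**Claim 2.** *There is an absolute constant $C_1\ge1$ with the following property. Let $q\ge2$ and $L\ge1$ be integers, put $r=qL$, and let $W\ge r^{C_1}$ be a multiple of $q$. Suppose that $v(x)\in[1,2)$ and that $v$ or $\ln v$ is a signal. A circuit of depth $O(L)$ and width $O(W)$, without exponentials, computes control signals for a number $c=c(x)$ satisfying*

$$1\le v/c<1+q^{-L}. \tag{3}$$

*While these $O(W)$ signals are copied forward, the following operations are available.*

*(a) One layer with $O(W)$ switches multiplies up to $W$ signals by powers $c^a$, with arbitrarily small error. Each signal has its own prescribed integer $a\in[0,r^2]$.*

*(b) $L$ layers with $2W$ switches each multiply up to $W/q$ complex signals exactly by powers $c^\alpha$. Each signal has its own prescribed $\alpha\in\mathbb C$.*

*Proof.* Put $v_0=v$, and for $i=1,\dots,L$ define

$$d_i=\lfloor q^i(v_{i-1}-1)\rfloor,\qquad v_i=\frac{v_{i-1}}{1+d_iq^{-i}}.$$

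Induction gives $0\le d_i<q$ and $1\le v_i<1+q^{-i}$. Thus $c=\prod_{i=1}^L(1+d_iq^{-i})$ satisfies (3).

The indicators $\mathbf 1[d_i=d]$ are differences of thresholds of $v_{i-1}$, or of $\ln v_{i-1}$. From them, we obtain $v_i$ with $q$ switches, or $\ln v_i$ by an affine update. This takes $O(L)$ layers, and we keep all $r$ indicators.

For (b), the $i$-th layer replaces each complex signal $y$ by

$$\sum_{d=0}^{q-1}(1+dq^{-i})^\alpha\,\mathbf 1[d_i=d]\,y.$$

This takes $2q$ switches per complex signal.

For (a), write $c=Aq^{-L(L+1)/2}$, where $A=\prod_i(q^i+d_i)$ is an integer. Since $c<2$, we have $\log_2A<1+L^2\log_2q\le r^2$. Hence each $A^a$ with $a\le r^2$ has at most $k=r^4$ bits.

The bits of $q^i+d_i$ are linear combinations of the indicators. By (M), the bits of all the powers $A^a$ can be computed in constant depth with $r^{O(1)}$ gates. For each $a$, we then add the threshold layer of Theorem 4.

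Suppose that $M_a$ signals are to be multiplied by $c^a$. Theorem 4 does this in one layer of switches, because $\mathbf U$, $\mathbf V$ and the fixed denominator are absorbed into affine combinations. The number of switches is

$$\sum_{a=0}^{r^2}O(M_a+k^7)=O(W+r^{30}).$$

It remains to take $C_1$ large enough that all these powers of $r$ are at most $W$. ∎

The approximate outputs of (a) will never feed a threshold or the control of a switch. For each of the finitely many digit sequences, every later stage is thus a fixed affine map of the approximate signals that it receives. Choosing tolerances from the last stage to the first makes the accumulated error arbitrarily small, without changing the size of the circuit. Since $E$ and $E^+$ are infima, we omit this error below.

We now prove the theorem. On $J=[-2,2]$, put $v=e^{(x+2)/6}\in[1,2)$, so that $\ln v$ is a signal. With $\xi=6\omega$, $\psi=\varphi-2\omega$ and $u=c/v$, we have

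$$\cos(\omega x+\varphi)=\operatorname{Re}\big(e^{\mathrm i\psi}c^{\mathrm i\xi}u^{-\mathrm i\xi}\big),\qquad|u-1|\le q^{-L}.$$

Let $\sum_{j<n}\gamma_ju^j$ be the Taylor polynomial of $u^{-\mathrm i\xi}$ at $u=1$ of degree $n-1$. Since $\xi\ge1$,

$$\left|\binom{-\mathrm i\xi}{j}\right|\le\prod_{h=0}^{j-1}\frac{\xi+h}{1+h}\le\xi^j.$$

If $12\omega q^{-L}\le1$, summing the tail of the binomial series gives

$$\Big|\cos(\omega x+\varphi)-\operatorname{Re}\Big(e^{\mathrm i\psi}\sum_{j<n}\gamma_jc^{j+\mathrm i\xi}v^{-j}\Big)\Big|\le2(\xi q^{-L})^n\le(12\omega q^{-L})^n. \tag{4}$$

Suppose that $n\le TWL$ for an integer $T\ge1$. We evaluate the sum in (4) in $T$ rounds. Round $t=0,\dots,T-1$ treats the indices $j<n$ of the form

$$j=tWL+rb+a,\qquad 0\le a<r,\quad 0\le b<W/q.$$

Split these indices into $L$ batches of size at most $W$. For each batch, one layer generates the signals $v^{-j}=e^{-j(x+2)/6}$, and the next layer multiplies them by $c^a$ using (a). The results are added into $W/q$ complex accumulators. After $O(L)$ layers, the accumulators hold

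$$Z_b=\sum_a\gamma_jc^av^{-j}.$$

Operation (b) multiplies each $Z_b$ by $c^{tWL+rb+\mathrm i\xi}$, and we add the results to a running total.

Only one batch is present at a time. By Claim 1, we obtain an MCN with at most $n-1$ slopes, width at most $C_2W$ and depth at most $C_2TL$, where $C_2$ is absolute.

Finally, put $\eta=1/(4C_1)$ and choose

$$q=\lfloor w^\eta\rfloor,\qquad L=\Big\lfloor\frac{\bar l}{C_2}\Big\rfloor,\qquad T=\Big\lfloor\frac{l}{C_2L}\Big\rfloor,\qquad W=q\Big\lfloor\frac{w}{C_2q}\Big\rfloor. \tag{5}$$

When $w$ and $l$ exceed an absolute constant, we have $q\ge2$, $L,T\ge1$ and $r^{C_1}\le w^{1/2}\le W$. Moreover, for an absolute $\kappa_1\in(0,1)$,

$$TWL\ge\kappa_1wl,\qquad q^L\ge12\,w^{2\kappa_1\bar l}.$$

Take $n=\min\{m+1,TWL\}$, which is at least $\kappa_1(m+1)/2$. For $\omega\le w^{\kappa_1\bar l}$, the error in (4) is at most $w^{-\kappa_1\bar ln}$. The theorem follows for any $\kappa\le\kappa_1^2/2$. ∎

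### A.2 Proof of Theorem 2

Put $n=m+2$ and $\lambda_1=\lambda_2=0$. Let $\lambda_3,\dots,\lambda_n$ be distinct nonzero reals that include all the slopes, and define

$$V=\operatorname{span}\{1,x,e^{\lambda_3x},\dots,e^{\lambda_nx}\}.$$

**Claim 3.** *Apart from finitely many points, $[-1,1]$ splits into $P\le(3wn)^l$ open intervals, on each of which $f_\theta$ agrees with an element of $V$.*

*Proof.* Consider an interval on which all channels of the earlier layers lie in $V$. A nonlinear channel of the next layer contains $\max\{g,\sigma(h)\}$ with $g,h\in V$.

If $h\not\equiv0$, then $\sigma(h)$ equals one of two fixed elements $h_1,h_2\in V$ away from the zeros of $h$. We cut the interval at the isolated zeros of $h$, $g-h_1$ and $g-h_2$. If $h\equiv0$, we cut at the isolated zeros of $g-\sigma(0)$.

By (Z), there are at most $3(n-1)$ cuts per channel. One layer therefore multiplies the number of intervals by at most $1+3w(n-1)\le3wn$. ∎

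Put $\phi=1/(P(n+1))$ and $h=\phi/\omega$. Some interval in Claim 3 has length at least $2/P$, so it contains points $x_0,x_0+h,\dots,x_0+(n+1)h$. Define the commuting difference operators

$$(\Delta_\lambda g)(x)=\frac{g(x+h)-e^{\lambda h}g(x)}{1+e^{\lambda h}},\qquad\Delta=\Delta_{\lambda_1}\cdots\Delta_{\lambda_n}.$$

The operator $\Delta$ annihilates $V$, and the absolute values of its coefficients sum to at most one. It multiplies $e^{\mathrm i\omega x}$ by

$$\mu=\prod_{j=1}^n\frac{e^{\mathrm i\phi}-e^{\lambda_jh}}{1+e^{\lambda_jh}}.$$

For $t>0$, we have $|e^{\mathrm i\phi}-t|^2=(1+t)^2\sin^2(\phi/2)+(1-t)^2\cos^2(\phi/2)$. Hence $|\mu|\ge\sin^n(\phi/2)$ for every choice of slopes.

Let $\epsilon$ be the approximation error. Applying $\Delta$ to $\cos(\omega x+\varphi)-f_\theta$ at $x_0$ and at $x_0+h$ gives, for some real $\alpha$,

$$\epsilon\ge|\mu|\max\{|\cos\alpha|,|\cos(\alpha+\phi)|\}.$$

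Since $\phi\le\pi/2$, one of $\alpha$ and $\alpha+\phi$ has distance at least $\phi/2$ from the zeros of the cosine. Therefore

$$\epsilon\ge\sin^{n+1}(\phi/2)\ge\big(\pi P(n+1)\big)^{-(n+1)}. \tag{6}$$

Claim 3 and the inequality $\pi(n+1)\le5n$ complete the proof. ∎

The proof is unchanged if some exponentials in (2) are replaced by the identity, because $x\in V$. For a network that is a single element of $V$, we have $P=1$. Then (6) gives the bound $O(wl\log(wl))$ on the exponent quoted in Section 1.

**Proof of Corollary 2.1.** For $2\le l\le w$ and $m\le wl$, we have $5w(m+2)=w^{O(1)}$ and $(l+1)(m+3)\le6l(m+1)$. Theorems 1 and 2 now give the univariate statements.

A $d$-variate basis function is a linear combination of at most $2^d$ functions $\cos(\langle\boldsymbol\omega,\mathbf x\rangle+\varphi)$ with $\|\boldsymbol\omega\|_1\ge1$. Apply Theorem 1 to each, with input $\langle\boldsymbol\omega,\mathbf x\rangle/\|\boldsymbol\omega\|_1$ and width $\lfloor w/2^d\rfloor$, and place the networks in parallel. For the lower bound, restrict the network to a coordinate line on which the target is a nonzero multiple of a nonconstant mode. ∎

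### A.3 Proof of Theorem 3

We keep the notation of Claim 2 and put $M=WL$.

**Claim 4.** *Let $1\le s\le r$ and $ns\le M$. Given signals $y_1,\dots,y_n$ and fixed real polynomials $g_j$ of degree less than $sM$, the sum $\sum_jg_j(c)y_j$ can be computed with arbitrarily small error in $O(L)$ layers. Each layer has $O(M)$ copies and $O(W)$ other gates.*

*Proof.* Every exponent below $sM$ has a unique form $a+sa'+srb$ with $a<s$, $a'<r$ and $b<W/q$. Hence

$$\sum_jg_j(c)y_j=\sum_bc^{srb}\sum_{a'}c^{sa'}Y_{a',b},$$

where each $Y_{a',b}$ is a fixed linear combination of the numbers $c^ay_j$ with $a<s$.

We compute and store these $ns\le M$ numbers by $L$ applications of (a). Another $L$ applications give the $M$ products $c^{sa'}Y_{a',b}$, since $sa'\le r^2$. We then sum over $a'$ and apply (b). ∎

Put $v=(x+6)/4$ and $F(v)=f(4v-6)$. Choose a compact interval $I\subset(1,2)$ containing $[5/4,7/4]$ in its interior. Choose ellipses $\Omega'\Subset\Omega$ around $I$ as in (B). By taking $I$ short and $\Omega$ thin, we may assume that $F$ is holomorphic near $\overline\Omega$. In part (ii), we may also assume that the leading coefficient of the equation for $F$ has no zero on $\overline\Omega$.

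Choose $J$ so that $v(J)$ lies in the interior of $I$. For large $q$, (3) gives $c\in I$ and $|v-c|\le2q^{-L}$. Below, $K$ denotes constants that depend only on $f$.

For $n\le M$, all the monomials $v^j$ with $j<n$ are available to arbitrary accuracy. Indeed, $((e^{\delta v}-1)/\delta)^j\to v^j$ uniformly as $\delta\to0$. These functions are linear combinations of the $n$ exponentials $e^{h\delta v}$ with $0\le h<n$, which we generate in $L$ layers and store. The digits of $c$ are computed from the exact signal $v$.

**Part (i).** Put $s=\lceil\sqrt{L\log_2q}\,\rceil\le r$ and $n=\lfloor M/s\rfloor$. Let $p$ be the Chebyshev truncation of $F$ of degree less than $sM$. By (B), $p$ is bounded by $K$ on $\Omega'$. Cauchy's estimate then gives, for large $q$,

$$\Big|F(v)-\sum_{j<n}\frac{p^{(j)}(c)}{j!}(v-c)^j\Big|\le K\rho^{-sM}+(Kq^{-L})^n.$$

The sum is a polynomial of degree less than $n$ in $v$ and less than $sM$ in $c$. Claim 4 evaluates it. Both error terms are at most $K\exp(-\kappa_fM\sqrt{L\log q})$.

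**Part (ii).** Write the equation as $aF^{(\nu)}=\sum_{i<\nu}a_iF^{(i)}$, where $\nu\ge1$ and all coefficients have degree at most $d$. For every $j\ge0$, there are polynomials $R_{ij}$ such that

$$a^jF^{(j)}=\sum_{i<\nu}R_{ij}F^{(i)},\qquad\deg R_{ij}\le jd,\qquad\|R_{ij}\|_1\le K^jj!. \tag{7}$$

Here $\|\cdot\|_1$ is the sum of the absolute values of the coefficients. The case $j=0$ is immediate. For the inductive step, use

$$a^{j+1}F^{(j+1)}=a\,(a^jF^{(j)})'-ja'\,a^jF^{(j)}$$

and eliminate $aF^{(\nu)}$ by the equation. This raises the degrees by at most $d$ and multiplies the largest coefficient norm by at most $K(j+1)$.

Put $n=\lfloor M/(d+1)\rfloor$. By (7),

$$\sum_{j<n}\frac{F^{(j)}(c)}{j!}(v-c)^j=\sum_{i<\nu}h_i(c)\,G_i(v,c),$$

where

$$h_i=\frac{F^{(i)}}{a^n},\qquad G_i(v,c)=\sum_{j<n}\frac{a(c)^{n-j}R_{ij}(c)}{j!}(v-c)^j.$$

Each $G_i$ has degree less than $n$ in $v$ and less than $n(d+1)\le M$ in $c$. Claim 4 with $s=1$ evaluates it. Also, $|G_i|\le K^n$ on $I^2$ and $|h_i|\le K^n$ on $\Omega$.

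Let $p_i$ be the Chebyshev truncation of $h_i$ of degree less than $rM$. Claim 4 with one signal and $s=r$ computes $p_i(c)G_i(v,c)$. By (B) and Cauchy's estimate,

$$\Big|F(v)-\sum_{i<\nu}p_i(c)G_i(v,c)\Big|\le(Kq^{-L})^n+K^n\rho^{-rM}\le\exp(-\kappa_fML\log q)$$

for large $q$, because $r=qL$. The $\nu$ summands are computed in parallel.

In both parts, Claim 1 gives an MCN of depth $O(L)$, with an absolute constant. It has at most $KW$ nonlinear and $KWL$ linear channels per layer. As in (5), take $q=\lfloor w^\eta\rfloor$, take $L$ to be a small absolute multiple of $l$, and take $W$ to be a multiple of $q$ of order $w/K$. Then $r^{C_1}\le w^{1/2}\le W$ for large $w$, and both bounds follow. Since $l\le w$, only finitely many pairs $(w,l)$ remain, and $C_f$ covers them. ∎

**Proof of Corollary 3.1.** Take $w=\lfloor U^{1/(1+\eta)}\rfloor$ and $l=\lfloor w^\eta\rfloor$. Then $wl\le U$, and part (i) gives an exponent of order at least $U^{1+\eta/(2+2\eta)}$. This proves the upper bound for $\kappa<\eta/(2+2\eta)$.

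For the lower bounds, let $f_*=\sum_{j\ge1}2^{-3^j}T_{3^j}$, where $T_n$ is the Chebyshev polynomial. This function is analytic near $[-1,1]$ and is not affine.

Without slopes, the proof of Claim 3 gives at most $4^U$ affine pieces. On a subinterval where $|f_*''|$ is bounded below, the error is therefore $\Omega(16^{-U})$.

Without maximum units, the output is an affine function plus a combination of $U$ exponentials. Call it $g$, and let $k\ge1$ be minimal with $2\cdot3^{k-1}\ge U+1$. The tail $\sum_{j\ge k}2^{-3^j}T_{3^j}$ alternates in sign at the $3^k+1$ points $\cos(i\pi/3^k)$, with modulus at least $2^{-3^k}$.

If $\|g-f_*\|_\infty<2^{-3^k}$, then $g-\sum_{j<k}2^{-3^j}T_{3^j}$ is nonzero and has at least $3^k$ zeros. But (Z) allows at most $U+3^{k-1}<3^k$ zeros. The error is thus at least $2^{-3^k}=\exp(-O(U))$. ∎

### A.4 Proof of Theorem 4

An *expansion* of an integer $A$ is a representation $A=\sum_{i<\ell}\beta_i2^i$ with nonnegative integer coefficients. Its *length* is $\ell$, and its *mass* is $\sum_i\beta_i$. The following step shortens the multiplier while adding only a small fraction of extra multiplications.

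**Claim 5.** *Suppose that $A$ ranges over a finite set of expansions of length at most $n^4$. There are integers $A_j$, for $0\le j<n^2+n$, with expansions of length $2n^3$ and the same mass as that of $A$. Their coefficients are fixed sums of the coefficients of $A$. For every $\tau>0$, there are matrices $\mathbf U$ and $\mathbf V$, independent of $A$, such that*

$$\big\|\mathbf U\operatorname{diag}(A_0,\dots,A_{n^2+n-1})\mathbf V-A\,\mathbf I_{n^2}\big\|\le\tau.$$

*Proof.* Define

$$B(t)=\sum_{h<n}\Big(\sum_{i<n^3}\beta_{hn^3+i}2^i\Big)t^h,\qquad Q=2^{n^3},\qquad A_j=B(2^j).$$

Then $A=B(Q)$. In $A_j$, the coefficient $\beta_{hn^3+i}$ multiplies $2^{i+jh}$, and $i+jh<2n^3$. This proves the assertions about the expansions.

Put $Q_a=Q+a\delta$ for $a=1,\dots,n^2$, where $\delta>0$. Given $\mathbf y\in\mathbb R^{n^2}$, let $Y$ be the polynomial of degree less than $n^2$ with $Y(Q_a)=y_a$. The product $BY$ has degree less than $n^2+n$. If $\Lambda_j$ are the Lagrange polynomials for the nodes $2^j$, then

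$$B(Q_a)\,y_a=\sum_j\Lambda_j(Q_a)\,A_j\,Y(2^j).$$

Let $\mathbf V$ be the linear map $\mathbf y\mapsto(Y(2^j))_j$, and put $\mathbf U_{aj}=\Lambda_j(Q_a)$. Neither matrix depends on $A$, and the identity above says that

$$\mathbf U\operatorname{diag}(A_j)\mathbf V=\operatorname{diag}(B(Q_a)).$$

As $\delta\to0$, the right side tends to $A\,\mathbf I$, uniformly over the finite set of expansions. ∎

To multiply many signals by $A$, split them into blocks of size $n^2$ and apply Claim 5 to each block. The $j$-th multiplications of all the blocks share the multiplier $A_j$, so we can apply the claim again to each such group. One step increases the total number of multiplications by a factor $1+1/n$.

We choose the tolerance of each step after fixing the matrices of all earlier steps. The final error can then be made arbitrarily small. The multipliers do not depend on these tolerances.

At length $\ell$, we use $n=\lceil\ell^{1/4}\rceil$ and pad the new expansions to length $3n^3$. Fix an absolute constant $K_0$ such that, for all $\ell>K_0$,

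$$3n^3\le\ell^{4/5}\le\ell/2,\qquad n^2+n\le\ell.$$

Consider consecutive steps at lengths $\ell_0>\ell_1>\cdots$, all exceeding $K_0$. These lengths decrease at least geometrically, and $\ell_i\le\ell_0^{(4/5)^i}$. Hence

$$\prod_i\Big(1+\frac1{n_i}\Big)\le\exp\Big(\sum_i\ell_i^{-1/4}\Big)=O(1),\qquad\prod_i(n_i^2+n_i)\le\prod_i\ell_i\le\ell_0^5. \tag{8}$$

We run the recursion in two phases.

**First phase.** Start from the binary expansion of $A$, whose mass is at most $k$. Apply steps until the length is at most $\max\{K_0,\log_2k\}$. By (8), this gives at most $k^5$ multipliers. Each is a fixed linear form in the bits of $A$. Since mass is preserved, each is an integer between $0$ and $2^{K_0}k^2$.

**Second phase.** Rewrite these multipliers in binary, with a common length $O(\log k)$. Apply steps until the length is at most $K_0$, now rewriting in binary after every step. This fits the padded length: a step on a binary expansion produces integers smaller than $n^42^{2n^3}\le2^{3n^3}$.

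At the end, each multiplication is a fixed linear combination of at most $K_0$ multiplications by bits. These bits form $\mathbf b(A)$.

By (8), the product of the block sizes over both phases is $O(k^5\log^5k)=O(k^7)$. Pad the $M$ signals with zeros to a multiple of this product. Each phase increases the number of multiplications by a bounded factor, so $N=O(M+k^7)$. Composing the linear maps before and after the final multiplications gives $\mathbf V$ and $\mathbf U$.

Finally, each entry of $\mathbf b(A)$ is a function of a single multiplier $A'$ from the end of the first phase. Any such function is an affine combination of the thresholds $\mathbf 1[A'\ge h]$, for integers $1\le h\le2^{K_0}k^2$. There are $O(k^7)$ of these in total, each reads a linear form in the bits of $A$, and none depends on $M$ or $\tau$. ∎

## B Prior Arts

### B.1 Approximation of Analytic Functions

The closest work is Xie et al. (2020), which supplies the architecture, the Fourier modes and the proposed exponent. Our proofs do not use its theorems.

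Exponential convergence of ReLU networks goes back to the constructions of Telgarsky (2016) and Yarotsky (2017). It was developed for analytic and oscillatory functions by E & Wang (2018), Elbrächter et al. (2021) and Lai et al. (2026). Claim 3 adapts the usual count of linear pieces to exponential sums. The difference operator in Theorem 2 is the annihilator from Prony's method, and the median argument in Claim 1 is due to Lu et al. (2021).

For smooth activations, Mhaskar (1996) and De Ryck et al. (2021) obtain exponential convergence at small depth. Much faster convergence is possible when activations that are not piecewise linear are composed (Yarotsky, 2021; Huang & Zhang, 2026). Those constructions pass hidden signals through such activations, which the model of Section 2 does not permit.

### B.2 Sharing the Cost of Multiplication

Standard ReLU emulations pay for precision at every multiplication. For example, Opschoor & Schwab (2024) emulate the first $p$ Chebyshev polynomials to accuracy $\delta$ with size $O(p\log p+p\log(1/\delta))$. Theorem 4 instead follows the idea of mass production, which originates in the work of Uhlig (1974) on Boolean circuits.

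Its proof combines three classical devices: evaluation and interpolation (Toom, 1963), evaluation at powers of two (Schönhage & Strassen, 1971), and approximate bilinear algorithms (Bini et al., 1979). We use them to apply one digital multiplier to many real signals with constant overhead.

The product representation of $c$ is the classical multiplicative normalization used to compute elementary functions (Muller, 2016). The separation into small and large powers follows Paterson & Stockmeyer (1973).
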